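# Hölder calmness of efficient solution maps in generic semi-algebraic families of vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vector optimization problems that depend on $q\ge1$ parameters. The objective is semi-algebraic and continuous in the decision variable, the feasible set is fixed, compact and semi-algebraic, and the ordering cone is pointed, solid and semi-algebraic. Neither the objective nor the feasible set need be convex. We add to the objective a generic polynomial of sufficiently high degree in the decision variable. If the parameter changes the objective at a Lipschitz rate in the $C^2$ norm, the efficient solution map is then Hölder calm at *every* point of its graph. The order is $1/(2q)$ at interior solutions around which the objective is smooth, and $1/(2q+1)$ at all other solutions. For each $q$ the order $1/(2q)$ is best possible, already for two polynomial objectives of one variable. If the rate is Lipschitz only in the uniform norm, we obtain the orders $1/(2q+2)$ and $1/(2q+3)$. The proof shows that a Fréchet coderivative condition can fail only in codimension greater than $q$.

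**Key words.** Parametric vector optimization, efficient solution map, Hölder calmness, coderivative, genericity, semi-algebraic set.

**AMS subject classifications.** 49K40, 49J53, 90C29, 90C31, 14P10.

## 1 Introduction

This paper asks how unstable the efficient solutions of a typical family of vector optimization problems can be at its worst parameter. We begin with the setting.

Let $X\subset\mathbb R^n$ be a nonempty compact semi-algebraic set, and let $K\subset\mathbb R^m$ be a pointed closed convex semi-algebraic cone with nonempty interior. Let $P$ be a semi-algebraic subset of a Euclidean space with $\dim P\le q$, where $q\ge1$. Let $f:P\times X\to\mathbb R^m$ be semi-algebraic and continuous in its second argument. These assumptions are in force throughout.

**Definition 1.1** Let $F:X\to\mathbb R^m$. A point $x\in X$ is an *efficient solution* for $F$ if no $z\in X$ satisfies $F(z)-F(x)\in-K\setminus\{0\}$. It is a *weakly efficient solution* if no $z\in X$ satisfies $F(z)-F(x)\in-\operatorname{int}K$. The sets of these points are written $S(F)$ and $WS(F)$.

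Fix integers

$$N:=n+2q+2,\qquad d\ge 2N(m+q),$$

and let $H$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^m$ of degree at most $d$. For $h\in H$ we study the *efficient solution map*

$$\mathcal S_h(p):=S\big(f(p,\cdot)+h\big),\qquad p\in P. \tag{1.1}$$

It is *calm of order* $\alpha$ at $(\bar p,\bar x)\in\operatorname{gph}\mathcal S_h$ if there is $C>0$ such that

$$\operatorname{dist}(x,\mathcal S_h(\bar p))\le C\|p-\bar p\|^\alpha\quad\text{for all }(p,x)\in\operatorname{gph}\mathcal S_h\text{ near }(\bar p,\bar x).$$

Chuong, Kruger and Yao [5] proved calmness of order one under a coderivative condition and an upper Lipschitz condition, both of which involve the unknown efficient frontier. Recent sensitivity results [2] similarly assume an error bound relative to that frontier, and Hölder conditions for the frontier itself are given in [3]. It is natural to ask what can be said without such hypotheses.

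Genericity theory gives an answer at *most* parameters. See [19] for generic continuity of efficient solutions, [7] for generic strict continuity of semi-algebraic multifunctions, and [15] for scalar polynomial programs. A family, however, meets degenerate problems that no small perturbation removes, and these results say nothing there. At such parameters one can use Łojasiewicz inequalities [12, 16], but the general explicit exponents deteriorate with the dimension and the degree of the data. One can also classify the degeneracies, as was done for one-parameter scalar programs in [13] and for constraint systems with up to four parameters in [10]. Smale's approach [18] applies singularity theory to a single generic vector problem. We are not aware of a stability exponent for (1.1) that holds at all parameters and is independent of dimension and degree.

We prove that such an exponent exists, and we determine it in the smooth case. Suppose that $f(p,\cdot)-f(\bar p,\cdot)$ is $O(\|p-\bar p\|)$ in the $C^2$ norm. For generic $h$, the map $\mathcal S_h$ is calm of order $1/(2q+1)$ at every $(\bar p,\bar x)$ in its graph. It is calm of order $1/(2q)$ if $\bar x$ is an interior point of $X$ around which $f(\bar p,\cdot)$ is smooth (Theorem 4.1 and Corollary 4.2). Example 4.5 shows that $1/(2q)$ cannot be improved. We do not know whether $1/(2q+1)$ can be raised to $1/(2q)$ at boundary or nonsmooth points.

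The scalar case suggests a different answer. A minimizer of type $x^{2j}$ requires $2j-2$ parameters and moves with order $1/(2j-1)$, which points to $1/(q+1)$. With two objectives, the decisions $x$ and $-x$ can compete so that only the odd part of an objective decides between them. Each parameter then adds two degrees of contact. The main work is to show that no configuration of competing decisions does worse, and we do this without classifying singularities.

Several ideas are borrowed. Our coderivative condition is a Hölder counterpart of the one in [5], imposed in a horn-shaped region as in Kuo's criterion for sufficiency of jets [14]. The representation of normals in Lemma 2.3 is modeled on Courrège's theorem on the positive maximum principle [6]. Differentiating along the exceptional set is in the spirit of Sard theorems for semi-algebraic multifunctions [11].

Section 2 introduces the coderivative condition and proves the auxiliary results. Section 3 bounds the dimension of the set on which the condition fails. Section 4 deduces the calmness of (1.1) and gives the example.

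## 2 Preliminaries and auxiliary results

All finite-dimensional spaces, including $H$, carry Euclidean norms. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. We write $K^*$ for the dual cone of $K$ and $|\nu|$ for the mass of a measure $\nu$, and we fix a closed ball $B$ with $X\subset\operatorname{int}B$. A map *vanishes to order $j$* at a point if its derivatives of order less than $j$ vanish there. Its Taylor term of degree $j$ is then its *initial form*. A *smooth point* of $F:X\to\mathbb R^m$ is a point of $\operatorname{int}X$ around which $F$ is of class $C^d$.

We use the standard facts of semi-algebraic geometry [4, 8]: quantifier elimination, semi-algebraic selection, generic analyticity, the existence of limits along bounded semi-algebraic curves, and the fibre dimension formula.

After a linear change of coordinates in $\mathbb R^m$, the unit vectors $e_1,\dots,e_m$ lie in $K$. Put $e:=e_1+\dots+e_m\in\operatorname{int}K$. The scalarizing function [9]

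$$\sigma(y):=\min\{t\in\mathbb R\mid te-y\in K\}$$

is sublinear, Lipschitz and monotone with respect to $K$. It satisfies $\sigma(y+te)=\sigma(y)+t$, $\{\sigma\le0\}=-K$ and $\{\sigma<0\}=-\operatorname{int}K$. Thus $x\in WS(F)$ if and only if $\sigma(F(z)-F(x))\ge0$ for all $z\in X$.

In Sections 2 and 3 we fix a continuous semi-algebraic map $f_0:X\to\mathbb R^m$ and put

$$G(h):=WS(f_0+h),\qquad h\in H.$$

The graph of $G$ is closed and semi-algebraic. A pair $(\xi,\eta)\in H^*\times\mathbb R^n$ is a *Fréchet normal* to $\operatorname{gph}G$ at $(h,x)$ if

$$\xi(h'-h)+\langle\eta,x'-x\rangle\le o(\|h'-h\|+\|x'-x\|)\quad\text{for }(h',x')\in\operatorname{gph}G.$$

In coderivative notation this reads $\xi\in\widehat D^*G(h,x)(-\eta)$. For an integer $k\ge2$ and $(\bar h,\bar x)\in\operatorname{gph}G$, consider the following condition.

**$(\mathrm C_k)$** There is $c>0$ such that $\|\eta\|\ge c\|x-\bar x\|^{k-1}\|\xi\|$ whenever

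$$(h,x)\in\operatorname{gph}G,\quad \xi\in\widehat D^*G(h,x)(-\eta),\quad 0<\|x-\bar x\|\le c,\quad\|h-\bar h\|\le c\|x-\bar x\|^k.$$

The first lemma is a form of Puiseux's theorem with parameters.

**Lemma 2.1** *Let $W$ be a semi-algebraic analytic manifold, and let $\phi$ be a bounded semi-algebraic map on $W\times(0,1)$. There are a nonempty open set $W'\subset W$ and $\tau_0>0$ such that $\phi$ is analytic on $W'\times(0,\tau_0)$ and $\|\nabla_w\phi(w,\tau)\|=O(\|\phi(w,\tau)\|)$ as $\tau\downarrow0$, for each $w\in W'$.*

**Proof.** By [17], for some integer $j\ge1$ the map $(w,t)\mapsto\phi(w,t^j)$ extends analytically across $t=0$ over a nonempty open subset of $W$. Over a smaller open set it is either zero or of the form $t^i\chi(w,t)$, with $\chi$ analytic and $\chi(w,0)\ne0$. $\square$

**Lemma 2.2** *Let $F:=f_0+\bar h$ and $\bar x\in S(F)$, and suppose that $(\mathrm C_k)$ holds at $(\bar h,\bar x)$. There are $C>0$ and a neighborhood $V$ of $\bar x$ such that, for every bounded $g:X\to\mathbb R^m$ and every $x\in WS(F+g)\cap V$,*

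$$\operatorname{dist}(x,S(F))\le C\|g\|_\infty^{1/(k+2)}. \tag{2.1}$$

*If $g\in C^2(B,\mathbb R^m)$, then also*

$$\operatorname{dist}(x,S(F))\le C\|g\|_{C^2}^{1/k}. \tag{2.2}$$

**Proof.** Let $(h,x)\in\operatorname{gph}G$ with $s:=\|x-\bar x\|\le c/2$, and put $\varepsilon:=\|h-\bar h\|$. We first show that

$$\operatorname{dist}(x,S(F))\le2(2\varepsilon/c)^{1/k}. \tag{2.3}$$

Put $\lambda:=(c/2)(s/2)^{k-1}$. If $\varepsilon\ge\lambda s/2$, then (2.3) follows from $\bar x\in S(F)$. Otherwise, for small $t>0$, let $(h',x')$ minimize

$$\big\|h'-\bar h+t\|\cdot-x'\|^2e\big\|+\lambda\big(\|x'-x\|^2+t^2\big)^{1/2}$$

over $\operatorname{gph}G$. The minimum is at most $\varepsilon+O(t)$. Hence $\|x'-x\|\le(\varepsilon+O(t))/\lambda<s/2$ and $\|h'-\bar h\|<c(s/2)^k$.

If the first term were nonzero at $(h',x')$, the negative gradient would be a Fréchet normal with $\|\xi\|=1$ and $\|\eta\|\le\lambda+O(t)<c(s/2)^{k-1}$, contrary to $(\mathrm C_k)$. So the first term vanishes. This gives $\sigma(F(z)-F(x'))\ge t\|z-x'\|^2$ on $X$, and therefore $x'\in S(F)$. Letting $t\downarrow0$, we get $\operatorname{dist}(x,S(F))\le\varepsilon/\lambda$, which implies (2.3).

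If $x\in WS(F+g)$ and $g$ is $C^2$, Taylor's formula and the Lipschitz continuity of $\sigma$ give

$$x\in G\big(\bar h+\nabla g(x)(\cdot-x)+C\|g\|_{C^2}\|\cdot-x\|^2e\big).$$

Thus (2.3) implies (2.2).

For (2.1) we may assume that $\varepsilon:=\|g\|_\infty$ is small. The case $\varepsilon=0$ is covered by (2.3). For $\varepsilon>0$ put $t:=\varepsilon^{k/(k+2)}$, and let $x'$ minimize $\sigma(F(z)-F(x))+t\|z-x\|^2$ over $z\in X$. Then $x'\in G(\bar h+t\|\cdot-x\|^2e)$ by subadditivity of $\sigma$. Since $\sigma(F(z)-F(x))\ge-C\varepsilon$, we have $t\|x'-x\|^2\le C\varepsilon$. Applying (2.3) to $x'$ gives (2.1). $\square$

Given a point $x$, consider pairs $(z,\theta)$ with $\|\theta\|=1$ and $z=x+\|z-x\|\theta$. For a $C^2$ function $\Phi$ put

$$\Phi[z,\theta]:=\int_0^1(1-t)\nabla^2\Phi(x+t(z-x))(\theta,\theta)\,dt,$$

so that $\Phi(z)=\Phi(x)+\langle\nabla\Phi(x),z-x\rangle+\|z-x\|^2\Phi[z,\theta]$. The next lemma represents a normal by measures on the decisions that compete with $x$.

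**Lemma 2.3** *Let $(\xi,\eta)$ be a Fréchet normal to $\operatorname{gph}G$ at $(h,x)$. Put $F:=f_0+h$ and $\gamma(z):=\sigma(F(z)-F(x))$. Let $\Sigma$ be the compact set of all limits of sequences $\big(z_l,(z_l-x)/\|z_l-x\|\big)$ with $z_l\in X\setminus\{x\}$ and $\gamma(z_l)/\|z_l-x\|^2\to0$. Let $\mathcal C$ be the convex cone of all $\Phi\in C^2(B)$ such that $\Phi-\Phi(x)\ge-C\gamma$ on $X$ for some $C$. Then:*

(i) *$\xi(\Phi v)\le0$ for every $v\in K$ and every polynomial $\Phi\in\mathcal C$ of degree at most $d$.*

(ii) *For $i=1,\dots,m$ there are $\tilde b_i\in\mathbb R^n$ and a finite measure $\tilde\nu_i\ge0$ on $\Sigma$ such that*

$$\tilde L_i(\Phi):=\langle\tilde b_i,\nabla\Phi(x)\rangle+\int\Phi[z,\theta]\,d\tilde\nu_i$$

*is nonnegative on $\mathcal C$ and equals $-\xi(\Phi e_i)$ on polynomials of degree at most $d$.*

**Proof.** For $\Phi$ and $v$ as in (i) and small $t>0$,

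$$\sigma\big(F(z)-F(x)+t(\Phi(z)-\Phi(x))v\big)\ge(1-tC\sigma(v))\gamma(z)\ge0\quad\text{on }X.$$

Hence $x\in G(h+t\Phi v)$, which proves (i).

By Taylor's formula, each function in $C^2(B)$ is the sum of a quadratic polynomial and an element of $\mathcal C$. M. Riesz's extension theorem [1] states that a linear functional on a subspace, nonnegative on its intersection with a convex cone, extends to a functional nonnegative on the cone, provided the subspace and the cone add up to the whole space. So $\Phi\mapsto-\xi(\Phi e_i)$ extends to a linear functional $\tilde L_i$ on $C^2(B)$ that is nonnegative on $\mathcal C$. It vanishes on constants because $\pm1\in\mathcal C$.

Suppose that $\Phi(x)=0$, $\nabla\Phi(x)=0$ and $\Phi[z,\theta]>0$ on $\Sigma$. Then $\Phi\in\mathcal C$. Otherwise there would be $z_l\in X$ with $\Phi(z_l)<-l\gamma(z_l)$, and a subsequence would produce a point of $\Sigma$ with $\Phi[z,\theta]\le0$. Adding $\varepsilon\|\cdot-x\|^2$, we see that $\tilde L_i(\Phi)\ge0$ already when $\Phi[z,\theta]\ge0$ on $\Sigma$.

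Thus $\tilde L_i$ induces a positive functional on a subspace of $C(\Sigma)$ containing the constants. The Hahn–Banach and Riesz representation theorems give $\tilde\nu_i$, and the values of $\tilde L_i$ on linear functions give $\tilde b_i$. $\square$

The last lemma concerns a sequence of such functionals that concentrates at the origin. We omit the index of the sequence. Let $x\to0$ with $s:=\|x\|>0$, and let

$$L_i(\Phi)=-c_i\Phi(x)+\langle b_i,\nabla\Phi(x)\rangle+\int\Phi[z,\theta]\,d\nu_i,\qquad i=1,\dots,m, \tag{2.4}$$

where $c_i\ge0$, $\nu_i\ge0$, and $z\to0$ uniformly on the supports of the $\nu_i$. Put $L:=\sum_iL_i$, $\nu:=\sum_i\nu_i$ and

$$A:=\sum_i\Big(c_i+\frac{\|b_i\|}s+\frac{|\nu_i|}{s^2}\Big),\qquad M_j:=s^jA+\int(\|z\|+s)^{j-2}d\nu .$$

We assume $A>0$. Clearly $M_{j+1}=o(M_j)$, and $L_i(\Phi)=O(M_j)$ for each polynomial $\Phi$ vanishing to order $j\ge2$ at $0$. Call a degree $j\ge1$ *negligible* if $L_i(\Phi)=o(M_j)$ for all $i$ and all homogeneous polynomials $\Phi$ of degree $j$.

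Define

$$\psi_{2l}:=\frac{L(\|z\|^{2l})}{s^{2l}A}\quad(l\ge0),\qquad\psi_{2l-1}:=\frac{L(\|z\|^{2l-2}\langle x,z\rangle)}{s^{2l}A}\quad(l\ge1).$$

Write $\zeta:=z/s$ and $\hat\nu:=\nu/(s^2A)$, so that $|\hat\nu|\le1$. Applying $L$ to $\|z\|^{2l-2}\|z-x\|^2$ and to $\|z\|^{2l-2}(\|z\|^2-s^2)^2$ gives, for $l\ge1$,

$$\psi_{2l}-2\psi_{2l-1}+\psi_{2l-2}=\int\|\zeta\|^{2l-2}d\hat\nu, \tag{2.5}$$

$$\psi_{2l+2}-2\psi_{2l}+\psi_{2l-2}=\int\|\zeta\|^{2l-2}\langle\zeta+x/s,\theta\rangle^2d\hat\nu. \tag{2.6}$$

We shall also use the following estimate. If $\Phi=\|z\|^{2j}\Phi_1$, where $j\ge1$ and $\Phi_1$ is a polynomial with $\Phi_1(0)>0$, then

$$\Phi[z,\theta]\ge\kappa(\|z\|+s)^{2j-2}\quad\text{for }x,z\text{ near }0. \tag{2.7}$$

Indeed, $\nabla^2\Phi(z)(\theta,\theta)\ge\kappa\|z\|^{2j-2}$ near $0$, and $\int_0^1(1-t)\|x+t(z-x)\|^{2j-2}dt$ is homogeneous in $(x,z)$ and positive for $(x,z)\ne0$.

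**Lemma 2.4** *Let $I\ge1$ be an integer.*

(i) *If $2I$ is negligible, then $M_{2I}=O(s^{2I}A)$ and $\psi_{2I}\to0$.*

(ii) *If $M_{2I}=O(s^{2I}A)$ and $\psi_{2I}\to0$, then none of $1,3,\dots,2I-1$ is negligible.*

*Consequently, for each $Q\ge1$ there is $I\in\{0,\dots,Q\}$ such that none of the following $Q$ degrees is negligible:*

$$1,3,\dots,2I-1,\qquad 2I+2,2I+4,\dots,2Q. \tag{2.8}$$

**Proof.** By (2.7), $L(\|z\|^{2I})\ge\kappa M_{2I}-Cs^{2I}A$. This gives (i).

Under the assumptions of (ii), $M_j=O(s^jA)$ for $j\le2I$. Passing to a subsequence, we may assume that $x/s$ converges and that $\psi_j\to\bar\psi_j$ for $j\le2I$. By (2.6), the sequence $\bar\psi_0,\bar\psi_2,\dots,\bar\psi_{2I}$ is convex. Since $\bar\psi_0\le0=\bar\psi_{2I}$, all its terms are nonpositive.

Suppose that $j=2l-1<2I$ is negligible. Then $\bar\psi_j=0$, and (2.5) forces $\bar\psi_{2l}=\bar\psi_{2l-2}=0$. By convexity, all the even terms vanish. In particular $c_i/A\to0$ for every $i$.

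We claim that $|\hat\nu|\to0$. For $l=1$ this is (2.5). For $l\ge2$, (2.5) shows that the mass of $\{\|\zeta\|\ge1/2\}$ tends to zero. On $\{\|\zeta\|<1/2\}$ we have

$$|\langle\zeta+x/s,\theta\rangle|=\frac{1-\|\zeta\|^2}{\|\zeta-x/s\|}\ge\frac12,$$

so the first of the identities (2.6) shows that the mass of this set also tends to zero.

The integral of $(\|\zeta\|+1)^{2I-2}$ against $\hat\nu$ is bounded, so by Hölder's inequality that of $(\|\zeta\|+1)^{j-2}$ tends to zero. Negligibility of $j$ now gives $\langle b_i/(sA),\nabla\Phi(x/s)\rangle\to0$ for every form $\Phi$ of degree $j$. The gradients of these forms at a unit vector fill $\mathbb R^n$, so $b_i/(sA)\to0$. Every summand of $A$ is therefore $o(A)$, a contradiction. This proves (ii).

For the last assertion, let $2I$ be the largest negligible even degree not exceeding $2Q$, and take $I=0$ if there is none. $\square$

## 3 Genericity of the coderivative condition

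We now bound the dimension of the set of perturbations for which $(\mathrm C_k)$ fails somewhere.

**Theorem 3.1** *Let $f_0:X\to\mathbb R^m$ be continuous and semi-algebraic. Each of the following semi-algebraic sets has codimension at least $q+1$ in $H$:*

(i) *the set of $\bar h$ such that $(\mathrm C_{2q+1})$ fails at $(\bar h,\bar x)$ for some $\bar x\in G(\bar h)$;*

(ii) *the set of $\bar h$ such that $(\mathrm C_{2q})$ fails at $(\bar h,\bar x)$ for some $\bar x\in G(\bar h)$ that is a smooth point of $f_0$.*

**Proof.** Let $k=2q+1$ in case (i) and $k=2q$ in case (ii). Suppose that the set in question contains a semi-algebraic analytic manifold $W$ of codimension at most $q$. Steps 1–4 treat both cases and complete the proof of (i). Steps 5–8 dispose of the one possibility that remains in (ii).

*Step 1: a family of normals.* Select semi-algebraically a point $\bar x(w)$ at which $(\mathrm C_k)$ fails, smooth in case (ii). For $(w,\tau)\in W\times(0,1)$, select semi-algebraically $(h,x)\in\operatorname{gph}G$ and a Fréchet normal $(\xi,\eta)$ at this point such that

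$$0<s:=\|x-\bar x(w)\|\le\tau,\quad\|h-w\|\le\tau s^k,\quad\|\xi\|=1,\quad\|\eta\|\le\tau s^{k-1}.$$

All limits below are taken as $\tau\downarrow0$ with $w$ fixed. Put

$$\xi_0(w):=\lim\xi,\qquad u(w):=\lim\,(x-\bar x(w))/s.$$

We shall meet finitely many semi-algebraic maps and properties of $w$. Replacing $W$ by a nonempty open subset, we assume that these maps are analytic, that the associated ranks and cardinalities are constant, and that each property holds everywhere or nowhere on $W$. The arguments apply at any $w\in W$, so their conclusions hold throughout $W$.

Let $T\subset H$ be the tangent space of $W$ at $w$, and write $\partial_\delta$ for differentiation along $\delta\in T$. The normal $(\xi,\eta)$ annihilates the derivative of $w\mapsto(h,x)$. Apply Lemma 2.1 to $h-w$ and to $x-\bar x(w)$. We obtain

$$\xi(\delta)=-\langle\eta,\partial_\delta\bar x\rangle+o(s^k)=o(s^{k-1}),\qquad\delta\in T. \tag{3.1}$$

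In particular, $\xi_0$ annihilates $T$.

*Step 2: finitely many competitors.* Put $F:=f_0+w$, $F_\tau:=f_0+h$, $\bar y(w):=F(\bar x(w))$ and

$$Z(w):=\{z\in X\mid\sigma(F(z)-\bar y(w))=0\}.$$

Let $\Phi$ be a polynomial with $\Phi e\in T$ and $\partial_{\Phi e}\bar y=0$, and let $z\in Z(w)$. Along a curve $w_t$ in $W$ with initial velocity $\Phi e$,

$$0\le\sigma\big(f_0(z)+w_t(z)-\bar y(w_t)\big)=t\Phi(z)+o(t)$$

for both signs of $t$. Hence $\Phi(z)=0$. These $\Phi$ form a subspace of codimension at most $m+q$ in the polynomials of degree at most $d$, on which any $m+q+1$ points impose independent conditions. So $Z:=Z(w)$ has at most $m+q$ points. We may assume that they depend analytically on $w$.

*Step 3: localization.* Fix $w$ and place the origin at $\bar x(w)$. Apply Lemma 2.3 at $(h,x)$. Since $\|\xi\|=1$, the vectors $\tilde b_i$ and the masses $|\tilde\nu_i|$ are bounded. As $\gamma(z)=0$ on $\Sigma$, the set $\Sigma$ splits into a part $\Sigma^0$ on which $z\to0$ and a part $\Sigma^1$ on which $\operatorname{dist}(z,Z\setminus\{0\})\to0$, both uniformly. Therefore

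$$\tilde L_i(\Phi)=L_i(\Phi)+\int_{\Sigma^1}\frac{\Phi(z)}{\|z-x\|^2}\,d\tilde\nu_i. \tag{3.2}$$

Here $L_i$ has the form (2.4), with $\nu_i:=\tilde\nu_i|_{\Sigma^0}$, with $c_i:=\int_{\Sigma^1}\|z-x\|^{-2}d\tilde\nu_i$, and with $b_i$ and $c_i$ bounded.

Put $\Pi(z):=\prod_{a\in Z\setminus\{0\}}\|z-a\|^2$ and $\Theta:=\|z\|^2\Pi$. The space $\{\delta\in T\mid\partial_\delta\bar x=0\}$ has codimension at most $n+q$ in $H$. It thus contains $\Phi e$ for some nontrivial linear combination $\Phi$ of the $n+q+1$ polynomials $\Theta^{q+2},\dots,\Theta^N$. Normalize the coefficient of the lowest power to be $1$.

By (3.1), $\xi(\Phi e)=o(s^k)$. Also $\Phi(x)$ and $\nabla\Phi(x)$ are $O(s^{2q+3})=o(s^k)$. Hence (2.7) and (3.2) give

$$\int_{\Sigma^0}(\|z\|+s)^{2N-2}d\tilde\nu_i+\int_{\Sigma^1}\Pi^Nd\tilde\nu_i=o(s^k).$$

Let $E\subset H$ be the space of products of $\Pi^N$ with polynomial maps of degree less than $2N$. Taking the $(2N-1)$-jet at $0$ is an isomorphism from $E$ onto the space of such jets. The last estimate shows that

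$$-\xi(\delta)=\sum_iL_i(g_i)+o(s^k) \tag{3.3}$$

whenever $\delta\in E$ and $g=(g_1,\dots,g_m)$ is a $C^{2N}$ map near $0$ with the same $(2N-1)$-jet as $\delta$.

Pass to the limit in (3.2). The functional $\xi_0$ is the sum of a linear function of the 2-jet at $0$, which we call its *local part*, and a linear function of the values on $Z\setminus\{0\}$. Jets of order less than $2N$ at the points of $Z$ can be prescribed independently in $H$, so the coefficients are unique. Hence $c_i$, $b_i$ and $\int\theta\theta^{\top}d\nu_i$ converge.

The local part is nonzero. Otherwise all $c_i\to0$, the masses on $\Sigma^1$ would vanish in the limit, and $\xi_0$ would be zero. Let $r\in\{0,1,2\}$ be the order of the local part. In the notation of Lemma 2.4, along a sequence $\tau\downarrow0$, we have

$$A\ge\kappa s^{-r},\qquad M_j\ge\kappa s^{j-r}. \tag{3.4}$$

*Step 4: counting degrees.* For $0\le j<2N$, take the initial forms of the elements of $T\cap E$ that vanish to order $j$ at $0$. Let $q_j$ be the codimension of this space among the homogeneous maps of degree $j$. Call $j$ *free* if $q_j=0$. The sum of the $q_j$ is the codimension of $T\cap E$ in $E$, so

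$$\sum_jq_j\le q. \tag{3.5}$$

The degree $r$ is not free, since $\xi_0$ annihilates $T$. We claim:

$$\text{if }j>r\text{ is free and }\delta\in T\cap E\text{ vanishes to order }j+1\text{ at }0,\text{ then }\partial_\delta\bar x=0. \tag{3.6}$$

Call an analytic map $\omega:W\to H^*$ *conormal* if it annihilates the tangent spaces of $W$. The bracket of two tangent fields is tangent, so every conormal $\omega$ satisfies

$$(\partial_\delta\omega)(\delta')=(\partial_{\delta'}\omega)(\delta),\qquad\delta,\delta'\in T. \tag{3.7}$$

Extend the vector $\delta$ in (3.6) to a local analytic tangent field whose value at $w'$ vanishes to order $j+1$ at all points of $Z(w')$. This is possible because these conditions have constant rank. Put $\omega_l:=\partial_\delta^{\,l-r}\xi_0$ for $r\le l\le j$. The functional $\omega_l$ involves only $l$-jets at the points of $Z$. For $l<j$ it follows that $(\partial_{\delta'}\omega_l)(\delta)=0$ for all $\delta'$. By (3.7) and induction, each $\omega_l$ is conormal.

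If $g\in E$ has an initial form $\Phi$ of degree $j$, then $\omega_j(g)$ is the local part of $\xi_0$ applied to the $(j-r)$-th derivative of $\Phi$ in the direction $\partial_\delta\bar x$. If $\partial_\delta\bar x\neq0$, this is nonzero for some $\Phi$. Since $j$ is free, we can then choose $g\in T\cap E$ with $\omega_j(g)\ne0$. This contradiction proves (3.6).

Next we show that

$$\text{every free degree }j\text{ with }1\le j\le k+r\text{ is negligible.} \tag{3.8}$$

Let $\Phi$ be a form of degree $j$, and take $\delta\in T\cap E$ with initial form $\Phi e_i$. By (3.3),

$$L_i(\Phi)=-\xi(\delta)+O(M_{j+1})+o(s^k).$$

If $j<k+r$, this is $o(M_j)$ by (3.1) and (3.4). Let $j=k+r$. By (3.5), one of $r+1,\dots,r+q$ is free, and $r+q<j$. Thus $\partial_\delta\bar x=0$ by (3.6), and (3.1) gives $\xi(\delta)=o(s^k)=o(M_j)$. This proves (3.8).

Now apply (2.8). If $r=0$, the choice $Q=q$ gives $q$ positive degrees that are not free, and $0$ is not free either. If $r=2$, or if $r=1$ and $k=2q+1$, the choice $Q=q+1$ gives $q+1$ degrees that are not free. Each case contradicts (3.5). This proves (i).

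*Step 5: the remaining case.* From now on $k=2q$, $r=1$, and $0$ is a smooth point. By (3.5), the degrees that are not free are exactly those in (2.8) with $Q=q$, and each has $q_j=1$. Since $1$ is among them, $I\ge1$. Hence

$$q_0=q_2=0,\quad q_1=1,\quad\text{and if 3 is not free, then 4 is free and negligible.} \tag{3.9}$$

The degree $2$ is negligible. We have $L(\|z\|^2)=|\nu|+O(s)$ and $M_2=O(s+|\nu|)$, so $|\nu|=O(s)$ and $M_2=O(s)$. For each $a\in\mathbb R^n$, the relation $L_i(\langle a,z\rangle^2)=o(s)$ reads

$$2s\langle a,u\rangle\langle a,b_i\rangle+\int\langle a,\theta\rangle^2d\nu_i=o(s).$$

Thus $\langle a,u\rangle\langle a,\lim b_i\rangle\le0$ for all $a$. It follows that $b_i\to-\mu_iu$ for some $\mu_i\ge0$, and that

$$|\nu_i|=2\mu_is+o(s). \tag{3.10}$$

With $\mu:=(\mu_i)\ne0$ and $c^0:=\lim(c_i)$, we obtain

$$\xi_0(\delta)=\langle c^0,\delta(0)\rangle+\langle\mu,\nabla\delta(0)u\rangle,\qquad\delta\in E. \tag{3.11}$$

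For $v\in K$, Lemma 2.3(i), (3.3) and (3.10) give

$$0\le-\xi(\Pi^N\|\cdot-x\|^2v)=2s\,\Pi(0)^N\langle\mu,v\rangle+o(s).$$

So $\mu\in K^*$, and $\langle\mu,e\rangle>0$.

Write $F'$ and $F''$ for the derivatives of $F$ at $0$. We claim that

$$F'u=0. \tag{3.12}$$

Otherwise, as $K$ is pointed, there is $\lambda\in K^*$ with $\alpha:=\langle\lambda,F'u\rangle\ne0$. Put $g:=\langle\lambda,F-F(0)\rangle$, $g_\tau:=\langle\lambda,F_\tau-F(0)\rangle$ and $t_0:=g_\tau(x)=(\alpha+o(1))s$.

Some nontrivial combination $\phi$ of $t,t^3,\dots,t^{2q+1}$ is such that $(\phi\circ g)e$ has the same $(2N-1)$-jet as an element $\delta\in T\cap E$. Normalize its lowest term to be $t^j$. Since $\xi_0(\delta)=0$, (3.11) gives $j\ge3$. Then $\partial_\delta\bar x=0$ by (3.6). As $g_\tau-g=o(s^k)$ in $C^2$, (3.1) and (3.3) yield

$$L(\phi\circ g_\tau)=o(s^k). \tag{3.13}$$

On $X$ we have $g_\tau-t_0\le\langle\lambda,e\rangle\gamma$. Fix a small $\varepsilon_0>0$ and a smooth cutoff $\chi\ge0$, equal to $1$ near $0$ and supported in a sufficiently small ball. Let $\phi_1$ be a polynomial with $\phi_1(t)\le\phi_1(t_0)$ on $[-\varepsilon_0,t_0]$. Then $\chi\cdot(\phi_1(t_0)-\phi_1\circ g_\tau)\in\mathcal C$, so Lemma 2.3(ii) and (3.2) give

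$$L(\phi_1\circ g_\tau-\phi_1(t_0))\le0.$$

For $\phi_1(t)=t$ the left side tends to $-\alpha\langle\mu,e\rangle$. Hence $\alpha>0$.

Since $j$ is odd, the mean of $\phi'$ over $[t,t_0]$ is at least $\kappa s^{j-1}$ for $-\varepsilon_0\le t<t_0$. So we may also take $\phi_1(t)=\phi(t)-\kappa s^{j-1}t$. This gives

$$L(\phi\circ g_\tau)+\phi(t_0)\sum_ic_i\le-\kappa s^{j-1}\big(\alpha\langle\mu,e\rangle+o(1)\big).$$

The left side is $o(s^{j-1})$ by (3.13), because $j-1\le k$. This contradiction proves (3.12).

*Step 6: variations that fix the base point.* Let $U_1:\mathbb R^n\to\mathbb R^m$ be linear and let $U_2$ be a symmetric bilinear map with values in $\mathbb R^m$. Call $(U_1,U_2)$ *admissible* if

$$\mu^\top U_1=0,\qquad\langle\partial_{\delta'}\mu,U_1u\rangle=0\ \ \forall\delta'\in T,\qquad\mu^\top U_2(u,\cdot)+(c^0)^\top U_1=0.$$

For any $U_1$, the last equation holds for a suitable $U_2$.

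By (3.9), the 2-jets of the elements of $T\cap E$ form a hyperplane, which must be the kernel of (3.11). So for each admissible pair there is $\delta\in T\cap E$ with $\delta(0)=0$, $\nabla\delta(0)=U_1$ and $\nabla^2\delta(0)=U_2$. For any such $\delta$, differentiating the coefficients and the base point in (3.11) shows that $(\partial_{\delta'}\xi_0)(\delta)=0$ for all $\delta'\in T$.

By (3.7), $\partial_\delta\xi_0$ annihilates $T$. On $E$ it depends only on 2-jets at $0$, so there it is a multiple of $\xi_0$. Comparing first the second-order terms and then the first-order terms, and using $\|u\|=1$, we get

$$\partial_\delta\bar x=0,\quad\partial_\delta u=0,\quad\partial_\delta\mu\in\mathbb R\mu,\quad\text{and hence}\quad\partial_\delta F'=U_1,\quad\partial_\delta F''=U_2. \tag{3.14}$$

Let $v\in K\cap\mu^\perp$. The function $\langle\mu(\cdot),v\rangle$ is nonnegative on $W$ and vanishes at $w$, so its derivative at $w$ is zero. Thus $U_1=v\langle u,\cdot\rangle$ belongs to an admissible pair. Differentiating (3.12) along the corresponding $\delta$ gives $v=0$. Therefore

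$$K\cap\mu^\perp=\{0\}. \tag{3.15}$$

For $v\in\mu^\perp$ and $\theta\perp u$, the following pairs are admissible:

- (a) $U_1=v\langle\theta,\cdot\rangle$, with a suitable $U_2$;
- (b) $U_1=0$, $U_2=v\langle u,\cdot\rangle\langle u,\cdot\rangle$;
- (c) $U_1=0$, $U_2=e\langle\theta,\cdot\rangle\langle\theta,\cdot\rangle$.

*Step 7: position of the nearby competitors.* We prove that

$$\|z\|=O(s)\text{ uniformly on }\Sigma^0,\qquad\int\langle\zeta+x/s,\theta\rangle^2d\hat\nu\to0. \tag{3.16}$$

Note that $\psi_0\to0$ by (3.4) and $\psi_2\to0$ by Lemma 2.4(i). Also, $F'$ is not onto, because $0$ is an interior weakly efficient solution.

*Case 1: $\operatorname{Im}F'\ne\mu^\perp$.* Choose $v\in\mu^\perp\setminus\operatorname{Im}F'$. Suppose that $\ker F'$ contains a nonzero $\theta\perp u$. Extend $\theta$ to a local section of these kernels over $W$, and differentiate $F'\theta=0$ along (a). This gives $v\in\operatorname{Im}F'$, which is false. Likewise, differentiating an identity $F''(u,u)=F'\theta(w)$ along (b) would give $v\in\operatorname{Im}F'$. Hence

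$$\ker F'=\mathbb Ru,\qquad F''(u,u)\notin\operatorname{Im}F'. \tag{3.17}$$

Put $Y:=\operatorname{Im}F'+\mathbb RF''(u,u)$, and write $y\in Y$ as $y=F'\theta+\alpha F''(u,u)$ with $\theta\perp u$. If $\alpha\le0$, then

$$F(t\sqrt{-2\alpha}\,u-t^2\theta)-F(0)=-t^2y+o(t^2).$$

If $\alpha>0$, the point $z:=x-su-s^2\theta/(2\alpha)$ is $o(s)$, and

$$F_\tau(z)-F_\tau(x)=-s^2y/(2\alpha)+o(s^2).$$

The weak efficiency of $0$ for $F$ and of $x$ for $F_\tau$ shows that $Y\cap\operatorname{int}K=\emptyset$. This holds throughout $W$.

Suppose now that $y\in Y\cap K$ is nonzero. By (3.15) we can write $e=v+\beta y$ with $v\in\mu^\perp$. Keep $\theta$ and $\alpha$ fixed, and regard $y$ as a function of $w$. Using (b) if $\alpha\ne0$ and (a) if $\alpha=0$, we find a curve $w_t$ in $W$ with $y(w_t)=y+tv+o(t)$. Then

$$(1+\beta t)\,y(w_t)=y+te+o(t)\in\operatorname{int}K$$

for small $t>0$, a contradiction. So $Y\cap K=\{0\}$, and consequently $\|y\|\le C\operatorname{dist}(y,Y)$ for all $y\in-K$.

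Let $(z,\theta)\in\Sigma^0$ and $\rho:=\|z\|+s$. By the definition of $\Sigma$, also when $z=x$, the vector

$$y:=\int_0^1\nabla F_\tau(x+t(z-x))\theta\,dt=F'\theta+\tfrac12F''(x+z,\theta)+o(\rho)$$

lies in $-K$. Its distance from $Y$ is $O(\rho)$. Hence $y=O(\rho)$, $F'\theta=O(\rho)$, and $\theta=\pm u+O(\rho)$ by (3.17). It follows that $x+z=2x+\|z-x\|\theta=\beta u+o(\rho)$ for a scalar $\beta=O(\rho)$, and

$$y=F'\theta\pm\tfrac\beta2F''(u,u)+o(\rho).$$

Now $\operatorname{dist}(y,Y)=o(\rho)$, so $y=o(\rho)$, and (3.17) gives $\beta=o(\rho)$. Thus $z=-x+o(s)$ uniformly on $\Sigma^0$, which implies (3.16).

*Case 2: $\operatorname{Im}F'=\mu^\perp$.* Decompose $F_\tau(z)-F(0)=a+\varphi_\tau e$ with $a\in\mu^\perp$. Let $\omega$ be the orthogonal projection of $z$ onto $\ker F'$. Then $(a,\omega)$ are coordinates near $0$, ranging over a product of two small fixed balls, and we regard $\varphi_\tau$ as a function of them. Let $\varphi$ be the corresponding function for $F$. The construction depends smoothly on $h$, and $\nabla\varphi(0)=0$.

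By (3.15), $\sigma\ge2\kappa\|\cdot\|$ on $\mu^\perp$. If $(a_x,\omega_x)$ are the coordinates of $x$, then, since $\nabla\varphi_\tau$ is small,

$$\gamma(z)\ge\kappa\|a-a_x\|+\varphi_\tau(a_x,\omega)-\varphi_\tau(a_x,\omega_x). \tag{3.18}$$

The last difference is nonnegative, being the value of $\gamma$ at the point $(a_x,\omega)$.

The Hessian of $\varphi(0,\cdot)$ at $0$ is the restriction of $\langle\mu,F''\rangle/\langle\mu,e\rangle$ to $\ker F'$. It is positive semidefinite by weak efficiency. If it were definite, (3.18) would give $\gamma(z)\ge\kappa\|z-x\|^2$ near $0$. Then $\Sigma^0$ would be empty, contrary to (3.10).

Let $\theta_0$ belong to the kernel of this Hessian, and extend it to a local section of $\ker F'$ over $W$. The function $\langle\mu,F''(\theta_0,\theta_0)\rangle$ is nonnegative and vanishes at $w$. Along (c) we have $\partial_\delta\theta_0\in\ker F'$, so by (3.14) its derivative is $\langle\mu,e\rangle\langle\theta,\theta_0\rangle^2$. This must vanish for every $\theta\perp u$. So the kernel of the Hessian is exactly $\mathbb Ru$.

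By the implicit function theorem, we can minimize out the component of $\omega$ orthogonal to $u$. This gives functions $\hat\varphi_\tau(a,t)$ and $\hat\varphi(a,t)$ of class at least $C^5$, where $t=\langle u,z\rangle$. Put $\lambda_j:=\partial_t^j\hat\varphi(0,0)$. The function $\hat\varphi(0,\cdot)$ has a minimum at $0$ and $\lambda_2=0$. Hence $\lambda_3=0$ and $\lambda_4\ge0$ throughout $W$.

For $j=3,4$, the number $\lambda_j$ is $\langle\mu,\nabla^jF(0)(u,\dots,u)\rangle/\langle\mu,e\rangle$ plus a smooth expression in $\mu$, $u$ and the derivatives of $F$ of order less than $j$. If $j$ is free, take $\delta\in T\cap E$ with initial form $\langle u,z\rangle^je$. Its 2-jet is zero, so (3.14) applies, and $\partial_\delta\lambda_j=j!$. Therefore $3$ is not free. By (3.9), the degree $4$ is free and negligible. As $\lambda_4\ge0$ on $W$ and its derivative is nonzero, $\lambda_4>0$. Moreover $\psi_4\to0$, so (2.6) with $l=1$ gives the second assertion of (3.16).

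For the first assertion, let $(z,\theta)\in\Sigma^0$ with $z\ne x$. By (3.18), $z$ has the coordinate $a=a_x=O(s)$. Also, $t_0:=\langle u,x\rangle$ and $t_1:=\langle u,z\rangle$ are distinct minimizers of $\hat\varphi_\tau(a_x,\cdot)$. So the divided difference of this function at the nodes $t_0,t_0,t_1,t_1$ is zero. Since $\partial_t^3\hat\varphi_\tau(a_x,t)=\lambda_4t+O(s+t^2)$, this means that

$$0=\frac{\lambda_4}{12}(t_0+t_1)+O(s+t_0^2+t_1^2).$$

Hence $t_1=O(s)$, and so $\|z\|=O(s)$. This proves (3.16).

*Step 8: conclusion.* By (3.16), $M_j=O(s^jA)$ for every $j$, and the right side of (2.6) tends to zero for every $l$. As $\psi_0\to0$ and $\psi_2\to0$, induction gives $\psi_{2q+2}\to0$. By Lemma 2.4(ii), none of $1,3,\dots,2q+1$ is negligible. These $q+1$ degrees do not exceed $k+r$, so by (3.8) none of them is free. This contradicts (3.5) and proves (ii). $\square$

## 4 Hölder calmness of the efficient solution map

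We return to the family (1.1). A single generic perturbation, independent of $p$, serves all parameters and all efficient solutions.

**Theorem 4.1** *Under the standing assumptions of Section 1, there is an open dense semi-algebraic set $H_0\subset H$ with the following property. Let $h\in H_0$, $\bar p\in P$ and $\bar x\in\mathcal S_h(\bar p)$. Put $k:=2q$ if $\bar x$ is a smooth point of $f(\bar p,\cdot)$, and $k:=2q+1$ otherwise. Then there are $C>0$ and a neighborhood $V$ of $\bar x$ such that, for every bounded $g:X\to\mathbb R^m$ and every $x\in WS(f(\bar p,\cdot)+h+g)\cap V$,*

$$\operatorname{dist}(x,\mathcal S_h(\bar p))\le C\|g\|_\infty^{1/(k+2)}.$$

*If $g\in C^2(B,\mathbb R^m)$, then also*

$$\operatorname{dist}(x,\mathcal S_h(\bar p))\le C\|g\|_{C^2}^{1/k}.$$

**Proof.** Consider the pairs $(p,h)\in P\times H$ such that $h$ belongs to one of the two sets in Theorem 3.1 for $f_0=f(p,\cdot)$. They form a semi-algebraic set by quantifier elimination. Its fibres over $P$ have dimension at most $\dim H-q-1$, so its dimension is at most $\dim H-1$. The same is true of the closure of its projection to $H$. Let $H_0$ be the complement of that closure, and apply Lemma 2.2. $\square$

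Taking $g=f(p,\cdot)-f(\bar p,\cdot)$ gives the calmness of (1.1).

**Corollary 4.2** *Let $h$, $(\bar p,\bar x)$ and $k$ be as in Theorem 4.1.*

(i) *If $f(p,\cdot)-f(\bar p,\cdot)$ extends to a $C^2$ map on $B$ of norm $O(\|p-\bar p\|)$, then $\mathcal S_h$ is calm of order $1/k$ at $(\bar p,\bar x)$.*

(ii) *If $\sup_{x\in X}\|f(p,x)-f(\bar p,x)\|=O(\|p-\bar p\|)$, then $\mathcal S_h$ is calm of order $1/(k+2)$ at $(\bar p,\bar x)$.*

The hypothesis of (i) holds for every polynomial $f$. The hypothesis of (ii) is condition (a) of [5, Remark 3.7], imposed on all of $X$. We do not claim that the orders in (ii) are optimal.

**Remark 4.3** A Hölder estimate for the frontier now follows as a conclusion. Let $\mathcal F_h(p)$ be the image of $\mathcal S_h(p)$ under $f(p,\cdot)+h$. Suppose that $h\in H_0$ and that $f(\bar p,\cdot)$ is Lipschitz on $X$. Then $\mathcal F_h$ is calm at each $(\bar p,\bar y)\in\operatorname{gph}\mathcal F_h$, of order $1/(2q+1)$ under the hypothesis of (i) and of order $1/(2q+3)$ under that of (ii).

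Indeed, for $p$ near $\bar p$, the solutions with values near $\bar y$ lie near the compact set $\{x\in X\mid f(\bar p,x)+h(x)=\bar y\}\subset\mathcal S_h(\bar p)$. Cover this set by finitely many of the neighborhoods $V$, and use the Lipschitz property.

**Remark 4.4** The result also applies to unconstrained problems. Let $f$ be polynomial and $X=\mathbb R^n$. For almost every $h\in H$, the map $\mathcal S_h$ is calm of order $1/(2q)$ at each point $(\bar p,\bar x)$ of its graph such that, with $F:=f(\bar p,\cdot)+h$, the section $\{x\mid F(x)\in F(\bar x)+\varepsilon e-K\}$ is bounded for some $\varepsilon>0$.

To see this, apply Corollary 4.2 to all balls of integer radius centered at the origin, and choose one that contains the section in its interior. Efficient solutions lying in this ball remain efficient for the restricted problem. Conversely, at $\bar p$, the efficient solutions of the restricted problem near $\bar x$ are efficient on $\mathbb R^n$.

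We close with an example showing that the order $1/(2q)$ is attained for a nonempty open set of perturbations.

**Example 4.5** Let $P=\mathbb R^q$, $X=[-1,1]$, $K=\mathbb R^2_+$ and

$$f(p,x)=\Big(x^2,\ -x^2+x^{2q+1}+\sum_{j=1}^qp_jx^{2j-1}\Big).$$

We show that for every sufficiently small $h\in H$ there is $(\bar p,\bar x)\in\operatorname{gph}\mathcal S_h$, with $\bar x\in\operatorname{int}X$, at which $\mathcal S_h$ is not calm of any order greater than $1/(2q)$.

The first objective $x^2+h_1(x)$ is strictly convex on $X$ and has a nondegenerate minimizer $\bar x$ near $0$. This point is efficient for every $p$. There is an analytic coordinate $t$ near $\bar x$, depending analytically on $h$ and equal to $x$ for $h=0$, in which the two objectives are

$$\text{const}+t^2\qquad\text{and}\qquad\alpha(t^2,p,h)+t\,\beta(t^2,p,h).$$

Write $x(t)$ for the point with coordinate $t$. The functions $\alpha$ and $\beta$ are analytic, with

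$$\alpha(v,p,0)=-v,\qquad\beta(v,p,0)=v^q+\sum_{j=1}^qp_jv^{j-1}.$$

By the implicit function theorem, there is a small $\bar p=\bar p(h)$ such that $\beta(v,\bar p,h)=\kappa v^q+O(v^{q+1})$ with $\kappa>0$. At $\bar p$, the point $x(t)$ is dominated by $x(-t)$ for every small $t>0$. Hence

$$\operatorname{dist}(x(t),\mathcal S_h(\bar p))\ge\kappa t\quad\text{for small }t>0. \tag{4.1}$$

Since $\partial\beta/\partial p_1$ is close to $1$, we can change the first coordinate of $\bar p$ by $O(t^{2q})$ to obtain a parameter $p(t)$ with $\beta(t^2,p(t),h)=0$. At this parameter, only a point $x(t')$ with $|t'|\le t$ could dominate $x(t)$. The point $x(-t)$ has the same objective vector as $x(t)$. For $|t'|<t$, suppressing $p(t)$ and $h$, the second objective at $x(t')$ exceeds that at $x(t)$ by

$$\alpha(t'^2)-\alpha(t^2)+t'\big(\beta(t'^2)-\beta(t^2)\big)\ge(t^2-t'^2)\big(\tfrac12-Ct\big)>0.$$

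So $x(t)\in\mathcal S_h(p(t))$, and (4.1) gives

$$\operatorname{dist}(x(t),\mathcal S_h(\bar p))\ge\kappa\|p(t)-\bar p\|^{1/(2q)}.$$

Thus, for every $q\ge1$ and however large $d$ is, the order $1/(2q)$ in Corollary 4.2(i) cannot be increased.
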